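\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Perfectly Secure Multicast at Full Rate Can Require Superpolynomial Alphabets, Even with Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alphabet needed to multicast a secret over a network with min-cut $n$ when a wiretapper may read any $\mu$ edges. We require zero error, perfect secrecy and the full rate $k=n-\mu$, and as usual only the source uses randomness. The known constructions use alphabets that are exponential in $\mu$ in the worst case. We show that no code, linear or not, can replace them by alphabets polynomial in the size of the network. For every $k\ge1$ and every large $\mu$, we give a network with two receivers and at most $8n$ edges on which binary coding suffices without secrecy, while every secure code needs $\Omega(\mu^{1/3}/\log^{5/3}\mu)$ bits per symbol. For $k\ge\sqrt\mu$, we obtain $\Omega(\sqrt\mu)$ bits with two receivers and $\Omega(\sqrt\mu\log t)$ bits with $t\ge 6$ receivers. These bounds do not match the best upper bound, which is $n$ bits for two receivers.
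\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be an acyclic network with unit capacity edges, one source and $t$ receivers, each separated from the source by a minimum cut of $n$ edges. Network coding delivers $n$ symbols to every receiver \cite{ACLY}, and any field with at least $t$ elements suffices for this \cite{Jaggi}. If a wiretapper can read $\mu$ edges of its choice, then $k=n-\mu$ symbols can still be delivered in perfect secrecy \cite{CY}. This paper is about the alphabet that the second task requires.

The first construction, by Cai and Yeung \cite{CY}, uses a field with more than $\binom{|E|}{\mu}$ elements. El~Rouayheb, Soljanin and Sprintson \cite{ESS} recognized the problem as a network version of the wiretap channel of type~II \cite{OW}. They placed a coset code at the source, designed the network code around it, and reduced the field size to $\binom{|E|-1}{\mu-1}+t$. Using \cite{LSB}, they also replaced $|E|$ by a polynomial in $n$ and $t$. Guang and Yeung \cite{GY} refined the count by grouping wiretap sets into equivalence classes. Silva and Kschischang \cite{SK} showed that packets of $n$ symbols, over the field of any linear network code, are always enough. In the worst case, all these alphabets are exponential in $\mu$.

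Much less is known in the other direction. Feldman \emph{et al.} \cite{FMSS} showed that small fields suffice at a reduced rate, and that a large field may be needed to secure a \emph{given} linear network code at full rate. The packet length of \cite{SK} is necessary for a \emph{universal} scheme, which must work with every linear network code. Neither result applies to a designer who knows the network and chooses all of its operations. For that problem, the lower bounds that we know of, such as those from MDS codes or from the two-source networks of \cite{ESS}, are at most linear in the size of the network. The paper \cite{ESS} closes by asking whether its bounds can be tightened, and what can be gained from nonlinear codes at the source or inside the network.

We show that polynomial alphabets are out of reach even if every node is nonlinear. Our main result, Theorem~\ref{th:main}, holds with two receivers and at every rate $k\ge1$. It gives networks with $O(n)$ edges on which every secure code of full rate has an alphabet of size $2^{\mu^{1/3-o(1)}}$ or more. The case $k=1$ is the most striking. A single receiver can always be sent one secret symbol over the binary alphabet, and two receivers can always be served over the binary alphabet if secrecy is not required. Asking for both makes the alphabet superpolynomial. When $k\ge\sqrt\mu$, Theorem~\ref{th:long} improves the exponent from $1/3$ to $1/2$. It also shows that the degree of the alphabet size, as a polynomial in $t$, must grow with $\mu$.

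The difficulty is that a nonlinear decoder is an arbitrary function of all $n$ transmitted symbols, so there are no determinants or syndromes to work with. We use only the fact that the words which encode one secret form a dense set. Theorem~\ref{th:dense} shows that every dense set contains two words that differ along a single cycle of a certain graph, and the wiretapper can exploit such a pair. The proof adapts a counting method of Janzer \cite{Janzer} for rainbow cycles. Theorem~\ref{th:long} rests on a nonlinear version of an argument of Gopi, Guruswami and Yekhanin \cite{GGY}.

All of our results assume zero error, perfect secrecy, the exact rate $n-\mu$, and deterministic intermediate nodes. We do not close the gap to the upper bound of \cite{SK}.

Section~\ref{sec:model} describes the model and the structure that full rate imposes on a code. Section~\ref{sec:net} builds a two-receiver network from a bipartite graph. Section~\ref{sec:single} proves the main theorem, and Section~\ref{sec:long} treats longer secrets. Section~\ref{sec:con} relates the results to earlier work, and Section~\ref{sec:conc} lists open problems.

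\section{Wiretap Network II with Arbitrary Codes}\label{sec:model}

Let $Q$ be any set of $q\ge2$ symbols. The secret $S$ is uniform on $Q^k$, where $k=n-\mu\ge1$. The source maps $S$ to the symbols on its outgoing edges by an arbitrary randomized rule. Every other node sends on each outgoing edge an arbitrary function of its incoming symbols. We call the code \emph{secure} if
\begin{enumerate}
\item every receiver recovers $S$ with zero error, and
\item for every set $W$ of at most $\mu$ edges, the symbols $Z_W$ on $W$ are independent of $S$.
\end{enumerate}
Thus a secure code always has full rate. A symbol may be a packet, so scalar linear codes and vector linear codes are special cases. Logarithms are to base $2$.

\begin{example}[One Receiver]
Route along $n$ disjoint paths. For $k=1$, send $n$ random bits whose sum is the secret. For general $k$, use the coset code of a Reed--Solomon code \cite{OW}, which exists over any field with at least $n$ elements.
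\end{example}

We describe networks in terms of \emph{variables}. A variable is an edge that ends in a relay node. The relay has one outgoing edge to each node that \emph{receives} the variable. The wiretapper will only read variables. Whatever a relay computes can be absorbed into the nodes that it feeds, so the output of a coding node is some function of the variables that it receives.

A \emph{core} is a network with min-cut $n_0$ in which the source emits $n_0$ variables and each receiver receives $n_0$ variables. Under a given code, every variable of the core is a function of the \emph{core word} in $Q^{n_0}$ emitted by the source. A \emph{fiber} of a set $W$ of variables is a set of core words on which $W$ takes a prescribed value in $Q^{|W|}$. We call $W$ \emph{balanced} if all its fibers have the same size. To \emph{pad} a core is to add source variables that go to all receivers and nowhere else. Each such variable raises the min-cut by one.

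\begin{lemma}\label{lem:tight}
Let $n_0=\mu_0+k_0$, with $1\le k_0\le k$ and $\mu_0\le\mu$. Pad a core to min-cut $n=\mu+k$, and take a secure code on the resulting network.
\begin{enumerate}
\item[(a)] The core word is uniform. For each receiver, the $n_0$ core variables that it receives are independent and uniform.
\item[(b)] There is a set $C_0\subseteq Q^{n_0}$ that contains exactly one point of every fiber of every balanced set of $\mu_0$ core variables.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $X$ be the $n$ symbols that leave the source, or the $n$ symbols that enter a receiver. In either case $X$ determines $S$. For any set $A$ of $k$ coordinates, secrecy gives
\[
k\log q=H(S\mid X_{\bar A})\le H(X_A\mid X_{\bar A}).
\]
Hence each coordinate is uniform given all the others, and $X$ is uniform on $Q^n$. The symbols that enter a receiver are a function of the $n$ variables that it receives. This function maps onto $Q^n$, so it is a bijection, which proves (a).

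For (b), fix a secret $s$ and fix the values of $\mu-\mu_0$ padding variables. Let $C_0$ be the set of core words that can be completed, by a choice of the other $k-k_0$ padding variables, to a word that encodes $s$. Let $W$ be a balanced set of $\mu_0$ core variables. Suppose that the wiretapper reads $W$ and the fixed padding variables. Given its view, the source word is uniform on $q^k$ points, and the secret is a function of this word that is uniform on $q^k$ values. So exactly one of the points encodes $s$.
\end{IEEEproof}

\section{A Network with Two Receivers}\label{sec:net}

Let $\Gamma=(\cV,\cE)$ be a bipartite graph with sides $\cV_1,\cV_2$ and no isolated vertices. Parallel edges are allowed. To keep $\Gamma$ apart from the network, we call its edges \emph{links}. Order the links at each vertex $v$ as $e_1,\dots,e_{d(v)}$. The core $G(\Gamma)$ is defined as follows.
\begin{itemize}
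\item The source emits a variable $c_{v,0}$ for each vertex $v$, and a variable $u_{v,e}$ for each link $e$ and each end $v$ of $e$.
\item For each link $e=vv'$, a coding node receives $u_{v,e}$ and $u_{v',e}$ and produces $y_e$.
\item For each vertex $v$ and $1\le j\le d(v)$, a coding node receives $c_{v,j-1}$ and $u_{v,e_j}$ and produces $c_{v,j}$. We call $c_{v,0},\dots,c_{v,d(v)}$ the \emph{chain} of $v$.
\item For $i=1,2$, receiver $R_i$ receives every $y_e$, the whole chain of every $v\notin\cV_i$, and the last variable $c_{v,d(v)}$ of every $v\in\cV_i$.
\end{itemize}
The source and both receivers have degree
\[
n_0=2|\cE|+|\cV|.
\]
If every coding node adds its inputs over $\mathbb F_2$, then $R_i$ can decode. The whole chains give the source variables at the vertices outside $\cV_i$. The $y_e$ then give the remaining $u_{v,e}$, and the last variables give the remaining $c_{v,0}$. So the min-cut is $n_0$. There are $5|\cE|+|\cV|$ variables, and each uses three edges. After padding to min-cut $n$, the network has at most $8n$ edges.

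Call a function \emph{Latin} if it is a bijection of $Q$ in each argument when the others are fixed.

\begin{lemma}\label{lem:latin}
In a secure code on a padded $G(\Gamma)$, every coding node computes a Latin function of its two variables.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:tight}(a), the variables of $R_i$ are independent and uniform.

If $v\notin\cV_i$, then $c_{v,j}$ is uniform given $c_{v,j-1}$, so it is bijective in $u_{v,e_j}$. In particular, the chain of $v$ determines every $u_{v,e}$.

Next let $e=vv'$ with $v\in\cV_i$. Then $y_e$ is uniform given $u_{v',e}$, so it is bijective in $u_{v,e}$. Thus all the $u$ variables are determined by the whole chains and the $y$ variables.

Finally let $v\in\cV_i$. Then $c_{v,d(v)}$ is uniform given all the $u$ variables. For each of their values, the map $c_{v,0}\mapsto c_{v,d(v)}$ is therefore a bijection. It is a composition of $d(v)$ maps from $Q$ to $Q$, so each of these maps is a bijection. Taking $i=1$ and $i=2$ covers both arguments of every node.
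\end{IEEEproof}

A \emph{Latin system} on $\Gamma$ is a family $f=(f_v)_{v\in\cV}$ of functions on $Q^{\cE}$ such that $f_v$ is a Latin function of the coordinates of the links at $v$, and depends on no others.

\begin{example}[Linear Systems]
Over a field, one may take $f_v(x)=\sum_{e\ni v}\gamma_{v,e}x_e$ with any nonzero coefficients. A general Latin system need not have any algebraic structure.
\end{example}

Let $P$ be a path in $\Gamma$, or a cycle with a chosen base vertex. Its \emph{interior} vertices are those other than the ends or the base. The \emph{$P$-line} through $x\in Q^\cE$ is the set of all $x'$ that agree with $x$ outside $P$ and satisfy $f_v(x')=f_v(x)$ at every interior vertex $v$. At an interior vertex, this condition is a bijection between the values of the two links of $P$ that meet there. We conclude the following.
\begin{itemize}
\item A $P$-line has $q$ points, and any two of them differ on every link of $P$.
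\item If $P$ is a path and $v$ is an end of $P$, then $f_v$ maps each $P$-line bijectively onto $Q$.
\end{itemize}
For vertex-disjoint $P_1,\dots,P_{k_0}$, a \emph{product of lines} is defined in the same way, by freeing the links of all the $P_i$ and fixing $f_v$ at all their interior vertices.

\begin{lemma}\label{lem:reduce}
Let $1\le k_0\le\min(k,|\cE|)$ and $n_0-k_0\le\mu$. If $G(\Gamma)$, padded to min-cut $\mu+k$, has a secure code over $Q$, then there are a Latin system on $\Gamma$ and a set $C\subseteq Q^\cE$ that contains exactly one point of
\begin{enumerate}
\item[(i)] every set obtained by fixing all but $k_0$ coordinates, and
\item[(ii)] every product of $k_0$ lines along vertex-disjoint paths or cycles.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $x_e=u_{v,e}$, where $v$ is the end of $e$ in $\cV_1$. By Lemma~\ref{lem:latin}, the variables $c_{v,0}$, $y_e$ and $x_e$ form a coordinate system for core words. Moreover, once all $c_{v,0}$ and $y_e$ are fixed, the variables $c_{v,d(v)}$ form a Latin system in $x$. Fix all $c_{v,0}$ and $y_e$ to one symbol, let $f$ be the resulting system, and let $C$ be the set of $x$ whose core word lies in the set $C_0$ of Lemma~\ref{lem:tight}.

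For (i), let $W$ consist of all $c_{v,0}$, all $y_e$, and the fixed $x_e$. For (ii), let $W$ consist of all $c_{v,0}$, all $y_e$, the $x_e$ outside the paths and cycles, and $c_{v,d(v)}$ for their interior vertices $v$. Each path or cycle has one more link than it has interior vertices. So in both cases $|W|=n_0-k_0$ and every fiber has $q^{k_0}$ points. Now apply Lemma~\ref{lem:tight}(b).
\end{IEEEproof}

\section{Alphabet Size for a Single Secret Symbol}\label{sec:single}

We now use Lemma~\ref{lem:reduce} with $k_0=1$. Because of padding, the result holds at every rate.

\begin{theorem}\label{th:main}
There is a constant $c>0$ with the following property. For every $k\ge1$ and every sufficiently large $\mu$, there is an acyclic network with two receivers, min-cut $n=\mu+k$ and at most $8n$ edges such that
\begin{enumerate}
\item without secrecy, $n$ symbols can be multicast over $\mathbb F_2$, and
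\item every secure code, in the sense of Section~\ref{sec:model}, has
\[
\log q\ge \frac{c\,\mu^{1/3}}{(\log\mu)^{5/3}} .
\]
\end{enumerate}
\end{theorem}

The graph that we use is a bundle of binary switching networks. Let $b\ge1$ be an integer, and put
\[
m=2^b,\qquad D=2^{10}(b+1)^2,\qquad
L=\left\lfloor\frac1{12}\Big(\frac{m}{(b+3)^2}\Big)^{1/3}\right\rfloor .
\]
The graph $\Gamma_b$ has $m$ \emph{left terminals} and $m$ \emph{right terminals}, each set indexed by $\{0,1\}^b$. It also has a vertex $(p,i,\xi)$ at \emph{level} $i$ for each $1\le p\le D$, $0\le i\le b$ and $\xi\in\{0,1\}^b$. For every $p$, the left terminal $\xi$ is joined to $(p,0,\xi)$, and the right terminal $\xi$ is joined to $(p,b,\xi)$. The vertices $(p,i-1,\xi)$ and $(p,i,\xi')$ are joined when $\xi$ and $\xi'$ agree outside coordinate $i$. This graph is bipartite, and $G(\Gamma_b)$ has min-cut
\begin{equation}\label{eq:n0}
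n_0=5Dm(b+1)+2m=\Theta(mb^3).
\end{equation}

\begin{theorem}\label{th:dense}
Let $f$ be a Latin system on $\Gamma_b$, and let $C\subseteq Q^\cE$ have density $\delta>0$. If $q/\delta<2^{L-6}$, then $C$ contains two points $x',x''$ that differ exactly on the links of a cycle and satisfy $f(x')=f(x'')$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} from Theorem~\ref{th:dense}]
Take the largest $b$ with $n_0-1\le\mu$, and pad $G(\Gamma_b)$ to min-cut $\mu+k$. Given a secure code, apply Lemma~\ref{lem:reduce} with $k_0=1$. By (i), the set $C$ has density $1/q$. Two points as in Theorem~\ref{th:dense} would lie on one line of their cycle, which (ii) forbids. Hence $q^2\ge2^{L-6}$. By \eqref{eq:n0}, we have $m=\Theta(\mu/\log^3\mu)$, and so $L=\Theta(\mu^{1/3}/\log^{5/3}\mu)$.
\end{IEEEproof}

The rest of this section proves Theorem~\ref{th:dense}. The pigeonhole principle gives many pairs of paths that lead from one word into $C$ and have the same effect on $f$. We need a pair whose paths do not cross. If they do cross, we move their common ends until a crossing is near the start. We then show that such crossings are rare, because otherwise there would be too many pairs of shorter paths.

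\subsection{Routes and Forks}

For a left terminal $\xi$, a right terminal $\eta$ and an index $p$, the path from $\xi$ to $\eta$ through the vertices
\[
(p,\ i,\ \eta_1\cdots\eta_i\,\xi_{i+1}\cdots\xi_b),\qquad i=0,\dots,b,
\]
is called a \emph{hop}, and so is its reverse. A hop has $b+3$ vertices, and $\Delta=Dm$ hops start at each terminal. A \emph{route} of length $j$ is a concatenation of $j$ hops that repeats no vertex.

\begin{lemma}\label{lem:hops}
Let $v$ be a terminal.
\begin{enumerate}
\item[(a)] Let $\Sigma_i(v)$ be the set of level-$i$ vertices on hops from $v$. Put $\sigma=2^i$ if $v$ is a left terminal, and $\sigma=2^{b-i}$ otherwise. Each vertex of $\Sigma_i(v)$ lies on $m/\sigma$ hops from $v$, and any route contains at most $2\sigma$ vertices of $\Sigma_i(v)$.
\item[(b)] For any vertex $z$, at most $\Delta^2/m$ sequences of two hops from $v$ have $z$ on their second hop.
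\item[(c)] For $j\le L$, at least $(\Delta/2)^j$ routes of length $j$ start at $v$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By symmetry, let $v=\xi$ be a left terminal. A level-$i$ vertex fixes $p$ and the first $i$ bits of the destination, which leaves $2^{b-i}$ hops from $v$. Any hop has one vertex at level $i$. That vertex lies in $\Sigma_i(v)$ only if the left terminal of the hop agrees with $\xi$ after coordinate $i$. There are $2^i$ such terminals, and each belongs to at most two hops of a route.

(b) Any two terminals on opposite sides are joined by $D$ hops. If $z$ is a terminal, the count is thus $D\Delta=\Delta^2/m$. Otherwise $m$ hops pass through $z$ in the required direction, and the count is $Dm$.

(c) Consider a route of length less than $L$, and the hops that start at its last terminal. By (a), at most $2m$ of them meet the route at any given level. At most $DL$ of them end on the route. Since $2m(b+1)+DL\le\Delta/2$, at least half of them extend the route.
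\end{IEEEproof}

Call $x'$ a \emph{$P$-shift} of $x$ if $x'\ne x$ and $x'$ lies on the $P$-line through $x$. A \emph{fork} of length $j$ is a tuple $(x,P,x',P',x'')$ such that
\begin{itemize}
\item $P$ and $P'$ are routes of length $j$ with the same first terminal and the same last terminal,
\item $x'$ is a $P$-shift of $x$, and $x''$ is a $P'$-shift of $x$, and
\item $x',x''\in C$ and $f(x')=f(x'')$.
\end{itemize}
The word $x$ need not lie in $C$. Exchanging $(P,x')$ with $(P',x'')$, or reversing both routes, gives another fork. A \emph{crossing} is a vertex that lies on both routes and is not one of their two ends. In a fork without crossings, $x'$ and $x''$ differ exactly on the cycle $P\cup P'$. So it is enough to find such a fork.

Let $F_j$ be the number of forks of length $j$. Consider the triples $(x,P,x')$ in which $P$ is a route of length $j$, from $v$ to $w$ say, and $x'\in C$ is a $P$-shift of $x$. Define the \emph{type} of such a triple as
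\[
\theta=\big(x,\,v,\,w,\,f_v(x'),\,f_w(x')\big).
\]
The vector $f(x')$ differs from $f(x)$ exactly at $v$ and $w$. So a fork is the same thing as an ordered pair of triples of one type. Also, $\theta$ and $P$ determine $x'$. If $N(\theta)$ is the number of routes that occur with type $\theta$, then
\[
F_j=\sum_\theta N(\theta)^2 .
\]

\begin{lemma}\label{lem:scale}
Under the hypothesis of Theorem~\ref{th:dense}, there is an $\ell$ with $3\le\ell\le L$ such that $F_\ell>0$ and
\begin{equation}\label{eq:scale}
F_{\ell-j}\le(8/\Delta^2)^jF_\ell\qquad\text{for } j=1,2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $1\le j\le L$. The number of triples is $|C|(q-1)$ times the number of routes of length $j$. The number of routes lies between $2m(\Delta/2)^j$ and $2m\Delta^j$. There are at most $q^{|\cE|}\cdot2m^2(q-1)^2$ types, and $N(\theta)\le\Delta^j/m$ for each. Put $\phi_j=F_j/(2q^{|\cE|}\Delta^{2j})$. The Cauchy--Schwarz inequality and the bound on $N(\theta)$ give, respectively,
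\[
\delta^2 4^{-j}\le\phi_j\le\delta q .
\]
Choose $\ell\in\{1,\dots,L\}$ to maximize $8^\ell\phi_\ell$. The maximum is at least $2^L\delta^2>64\,\delta q$, so $\ell\ge3$. Maximality gives \eqref{eq:scale}.
\end{IEEEproof}

From now on, $\ell$ is this length and $F=F_\ell$. All types and forks have length $\ell$ unless we say otherwise.

\subsection{Two Operations on Forks}

Both operations keep the words $x',x''$ and change only $x$ and the routes. This is why nothing needs to be known about $C$.

The first operation removes a common beginning. For a sequence $\pi$ of hops, let $N(\theta,\pi)$ be the number of routes of type $\theta$ that begin with $\pi$.

\begin{lemma}\label{lem:prefix}
For $j=1,2$, with $\pi$ ranging over the sequences of $j$ hops,
\[
\sum_\theta\sum_\pi N(\theta,\pi)^2\le(8/\Delta)^jF .
\]
\end{lemma}

\begin{IEEEproof}
The left side counts the forks with $P=\pi B$ and $P'=\pi B'$ for some $\pi$. Let $\pi$ run from $v$ to $u$. Since $f_v(x')=f_v(x'')$, the words $x'$ and $x''$ agree on the first link of $\pi$. The conditions at the interior vertices then make them agree on all of $\pi$.

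Let $\tilde x$ equal $x'$ on $\pi$ and $x$ elsewhere. No link of $\pi$ meets an interior vertex of $B$ or of $B'$. Hence $(\tilde x,B,x',B',x'')$ is a fork of length $\ell-j$.

This shorter fork and $\pi$ determine $x$, which is the point of the $\pi$-line through $\tilde x$ with $f_u(x)=f_u(x')$. At most $\Delta^j$ sequences $\pi$ end at $u$. So the count is at most $\Delta^jF_{\ell-j}$, and \eqref{eq:scale} finishes the proof.
\end{IEEEproof}

The second operation rotates the two ends along the closed walk formed by the routes. A bar denotes reversal.

\begin{lemma}\label{lem:rotate}
Let $(x,P,x',P',x'')$ be a fork from $v$ to $w$, and let $1\le j<\ell$. Write $P=AB$ and $P'=A'B'$, where $A$ and $B'$ have $j$ hops each. Suppose that $A$ meets $P'$ only in $v$, and that $B'$ meets $P$ only in $w$. Let $\tilde x$ equal $x'$ on $A$, $x''$ on $B'$, and $x$ elsewhere. Then
\[
(\tilde x,\ B\overline{B'},\ x',\ \overline AA',\ x'')
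\]
is a fork. Together with $j$, it determines the original fork.
\end{lemma}

\begin{IEEEproof}
By the hypothesis, $B\overline{B'}$ and $\overline AA'$ repeat no vertex. Both have $\ell$ hops, and both run from the last terminal of $A$ to the first terminal of $B'$. The words $x'$ and $\tilde x$ differ exactly on the links of $B$ and $B'$. Let $z$ be an interior vertex of $B\overline{B'}$.

If $z$ is interior to $B$, then it lies on neither $A$ nor $B'$. So $f_z(\tilde x)=f_z(x)=f_z(x')$.

Otherwise $z=w$ or $z$ is interior to $B'$. Then $z$ is not on $A$, and every link of $P'$ at $z$ belongs to $B'$. So $\tilde x$ and $x''$ agree on all links at $z$, and $f_z(\tilde x)=f_z(x'')=f_z(x')$.

Thus $x'$ is a $B\overline{B'}$-shift of $\tilde x$. By symmetry, $x''$ is an $\overline AA'$-shift of $\tilde x$. The conditions $x',x''\in C$ and $f(x')=f(x'')$ are unchanged.

Finally, $j$ and the new routes determine $A,B,A',B'$. The word $x$ equals $x''$ on $A$, $x'$ on $B'$, and $\tilde x$ elsewhere.
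\end{IEEEproof}

\subsection{Counting Crossings}

For $j=1,2$, let $K_j$ be the number of forks that have a crossing on the $j$th hop of $P$.

\begin{lemma}\label{lem:cross}
We have
\[
K_1\le\Big(\frac18+\sqrt{8\ell/m}\Big)F,\qquad K_2\le8(b+3)\sqrt{\ell/m}\;F .
\]
\end{lemma}

\begin{IEEEproof}
Fix a type $\theta$ with first terminal $v$. Among its routes, let $N_j(z)$ be the number whose $j$th hop contains $z$, and let $N_*(z)$ be the number that contain $z$ anywhere. The type contributes at most $\sum_{z\ne v}N_j(z)N_*(z)$ to $K_j$.

We bound this sum over a set $U$ of vertices in terms of three numbers. Suppose that
\begin{itemize}
\item each $z\in U$ is on the last hop of at most $\alpha$ sequences of $j$ hops from $v$,
\item each hop contains at most $\beta$ vertices of $U$, and
\item each route of length $\ell$ contains at most $\gamma$ vertices of $U$.
\end{itemize}
The number $N_j(z)$ is a sum of at most $\alpha$ terms $N(\theta,\pi)$. Also $N_*(z)\le N(\theta)$, and $\sum_{z\in U}N_*(z)\le\gamma N(\theta)$. Therefore
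\[
\sum_{z\in U}N_j(z)^2\le\alpha\beta\sum_\pi N(\theta,\pi)^2,\qquad
\sum_{z\in U}N_*(z)^2\le\gamma N(\theta)^2 .
\]
Let $U$ depend on $v$, with $\alpha\beta\gamma\le\lambda$ for every $v$. Apply the Cauchy--Schwarz inequality over $z$ and then over $\theta$. By Lemma~\ref{lem:prefix},
\begin{equation}\label{eq:cs}
\sum_\theta\sum_{z\in U}N_j(z)N_*(z)\le\sqrt{\lambda\,(8/\Delta)^j}\;F .
\end{equation}

For $j=1$, a vertex $z\ne v$ of the first hop lies in some $\Sigma_i(v)$ or is a terminal on the side opposite to $v$. For $U=\Sigma_i(v)$, Lemma~\ref{lem:hops}(a) gives $(\alpha,\beta,\gamma)=(m/\sigma,1,2\sigma)$. Then \eqref{eq:cs} is at most $4F/\sqrt D$, and the $b+1$ levels contribute at most $F/8$ in total. For the opposite terminals, $(\alpha,\beta,\gamma)=(D,1,\ell)$, which contributes at most $\sqrt{8\ell/m}\,F$.

For $j=2$, let $U$ be the set of all vertices. Lemma~\ref{lem:hops}(b) gives $(\alpha,\beta,\gamma)=(\Delta^2/m,\ b+3,\ \ell(b+3))$, and \eqref{eq:cs} is the stated bound.
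\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dense}]
Suppose that every fork of length $\ell$ has a crossing. Define the \emph{depth} of a fork as the least $g$ such that some crossing lies on the $g$th hop of one of the routes, counted from one of its ends. Then $1\le g\le\lceil\ell/2\rceil$. There are four choices of a route and an end, and exchange and reversal make them equivalent. So at most $4K_1$ forks have depth $1$.

Now take a fork of depth $g\ge2$ with a crossing $z$ on the $g$th hop of $P$, counted from the start. If $g=2$, it is counted by $K_2$. If $g>2$, apply Lemma~\ref{lem:rotate} with $j=g-2$. Its hypothesis holds because neither $A$ nor $B'$ contains a crossing. For the same reason, $z$ lies on $A'$ and is not an end of the new routes. So $z$ is a crossing on the second hop of $B\overline{B'}$. The rotation is injective for fixed $g$, so at most $4K_2$ forks have depth $g$.

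Adding over all depths and using Lemma~\ref{lem:cross}, we get
\[
F\le4K_1+2\ell K_2\le\Big(\frac12+\frac{20(b+3)\,\ell^{3/2}}{\sqrt m}\Big)F .
\]
Since $\ell\le L$, the second term in the parentheses is at most $20/12^{3/2}<1/2$. This contradicts $F>0$.
\end{IEEEproof}

\section{Alphabet Size for Longer Secrets}\label{sec:long}

When the secret has several symbols, the wiretapper can attack several independent parts of the network at once. This gives a better exponent.

\begin{theorem}\label{th:long}
Let $d\ge2$ and $k\ge d$.
\begin{enumerate}
\item[(a)] Let $d$ be even and $\mu\ge5d^2/2$. There is an acyclic network with two receivers, min-cut $n=\mu+k$ and at most $8n$ edges on which every secure code has $q>2^{d/2}/(2d)$.
\item[(b)] Let $r\ge2$ and $\mu\ge d(d-1)$. There is an acyclic network with $t=r(r+1)$ receivers, min-cut $n=\mu+k$ and $O(nt)$ edges on which every secure code has $q>r^{d-1}/(2d)$.
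\end{enumerate}
Without secrecy, the first network supports rate $n$ over $\mathbb F_2$, and the second over any field with more than $r$ elements.
\end{theorem}

For large $\mu$ and $k\ge\sqrt\mu$, part (a) gives $\log q=\Omega(\sqrt\mu)$. Part (b) gives $\log q=\Omega(\sqrt\mu\log t)$ for every $t\ge6$, since receivers can be duplicated. Both parts follow from one lemma.

\begin{lemma}\label{lem:product}
Let $d\ge2$, and let $\Omega_1,\dots,\Omega_d$ be sets of size $q^d$. Suppose that each $\Omega_i$ has $M$ partitions into \emph{lines} of size $q$, and that lines from different partitions share at most one point. Suppose that $C\subseteq\Omega_1\times\dots\times\Omega_d$ contains exactly one point of
\begin{enumerate}
\item[(i)] every set obtained by fixing all but one of the $d$ components, and
\item[(ii)] every product of $d$ lines, one from each $\Omega_i$.
\end{enumerate}
Then $q>M/(2d)$.
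\end{lemma}

\begin{IEEEproof}
Let $T_{i,\sigma}$ be the operator on $\mathbb R^{\Omega_i}$ that averages over the lines of partition $\sigma$. It is an orthogonal projection of trace $q^{d-1}$. For $\sigma\ne\sigma'$, the intersection hypothesis gives $\tr(T_{i,\sigma}T_{i,\sigma'})=q^{d-2}$. Let $T_i=M^{-1}\sum_\sigma T_{i,\sigma}$. Then
\begin{equation}\label{eq:rank}
\rank T_i\ge\frac{(\tr T_i)^2}{\tr T_i^2}\ge\frac{q^{2d-2}}{q^{d-2}+q^{d-1}/M}>q^d\Big(1-\frac qM\Big).
\end{equation}

Let $\Pi_i$ be the orthogonal projection onto the range of $T_i$, and let $\Pi=\bigotimes_i\Pi_i$. By (ii), the operator $\bigotimes_iT_i$ maps the indicator $1_C$ to the constant $\delta=q^{-d}$. This operator fixes constants and has the same kernel as $\Pi$. Hence $\Pi1_C=\delta$, and
\[
\langle1_C,(I-\Pi)1_C\rangle=(1-\delta)|C|\ge\tfrac34|C| .
\]

Now let $\Pi_i$ act on component $i$ of the product. These projections commute, so $I-\Pi\preceq\sum_i(I-\Pi_i)$. By (i), no two points of $C$ differ in component $i$ alone. So only diagonal entries contribute to $\langle1_C,(I-\Pi_i)1_C\rangle$. By (i) for another component, every element of $\Omega_i$ occurs equally often in $C$. Using \eqref{eq:rank}, we get
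\[
\langle1_C,(I-\Pi_i)1_C\rangle=|C|\Big(1-\frac{\rank T_i}{q^d}\Big)<\frac qM\,|C| .
\]
Thus $3/4<dq/M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:long}]
(a) Take a path with $d/2$ links and double every link. Let $\Gamma$ consist of $d$ disjoint copies of this graph. Then $G(\Gamma)$ has min-cut $n_0=5d^2/2+d$. Pad it, and apply Lemma~\ref{lem:reduce} with $k_0=d$.

Let $\Omega_i$ be the set of assignments to the $d$ links of copy $i$. This copy has $M=2^{d/2}$ end-to-end paths $P$, and the $P$-lines partition $\Omega_i$. Two points of a $P$-line differ exactly on $P$, so lines of different paths share at most one point. Lemma~\ref{lem:product} applies.

(b) The core has $d$ blocks. A block has source variables $x_1,\dots,x_d$. For each $i<d$ and $1\le\tau\le r$, it has a coding node that receives $x_i,x_{i+1}$ and produces $y_{i,\tau}$. Each receiver takes the same selection of $d$ variables from every block.
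\begin{itemize}
\item For each $\tau$, one receiver takes $x_1,y_{1,\tau},\dots,y_{d-1,\tau}$. Another takes $x_d,y_{1,\tau},\dots,y_{d-1,\tau}$.
\item For each pair $\tau<\tau'$ and each parity, one receiver takes $y_{i,\tau}$ and $y_{i,\tau'}$ for all $i<d$ of that parity. It also takes the source variables that do not enter these nodes.
\end{itemize}
There are $2r+r(r-1)=t$ receivers. All of them can decode if $y_{i,\tau}=x_i+\alpha_\tau x_{i+1}$ for distinct nonzero $\alpha_\tau$. So the min-cut is $n_0=d^2$. Pad the core, and apply Lemma~\ref{lem:tight} with $k_0=d$.

Consider the receiver that takes $x_1$. Its variables $(x_1,y_{1,\tau},\dots,y_{i-1,\tau})$ are a uniform function of $(x_1,\dots,x_i)$, so they determine $x_i$. Hence $y_{i,\tau}$ is uniform given $x_i$, and so it is bijective in $x_{i+1}$. The receiver that takes $x_d$ shows in the same way that $y_{i,\tau}$ is bijective in $x_i$. The remaining receivers show that $(y_{i,\tau},y_{i,\tau'})$ determines $(x_i,x_{i+1})$ whenever $\tau\ne\tau'$.

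For $\sigma\in\{1,\dots,r\}^{d-1}$, the values of $y_{1,\sigma_1},\dots,y_{d-1,\sigma_{d-1}}$ therefore partition the assignments of a block into lines of size $q$. Two points of a line differ in every coordinate. If $\sigma_i\ne\sigma'_i$, then a line of $\sigma$ and a line of $\sigma'$ together fix $x_i$, so they share at most one point. Each set in conditions (i) and (ii) of Lemma~\ref{lem:product} is a fiber of a balanced set of $d(d-1)$ variables. So that lemma applies to $C_0$, with $M=r^{d-1}$.
\end{IEEEproof}

\section{Connections with Other Results}\label{sec:con}

\subsection{Sufficient Alphabet Sizes}

The two-receiver networks above have binary network codes. By \cite{SK}, they have secure codes with packets of $n$ bits. For $k=1$, the number of bits needed in the worst two-receiver network thus lies between $\mu^{1/3-o(1)}$ and $\mu+1$.

The bound in \cite[Corollary 1]{ESS} is printed as $\binom{2k^3t^2}{\mu-1}+t$. Its derivation counts $2n^3t^2$ encoding edges, so it should be read with $n$ in place of $k$. Theorem~\ref{th:main} shows that the distinction matters. No function of $k$ and $t$ alone bounds the required alphabet size, even for $k=1$ and $t=2$.

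\subsection{Maximally Recoverable Codes}

Gopalan \emph{et al.} \cite{GHK} and Kane, Lovett and Rao \cite{KLR} studied labelings of the links of $K_{m,m}$ by binary vectors such that no cycle sums to zero. They showed that the vectors need $\Omega(\log^2m)$ and $\Omega(m)$ coordinates, respectively. This is the special case of the question in Theorem~\ref{th:dense} in which the graph is complete bipartite, every $f_v$ is a sum, and $C$ is linear. For network coding, one must also allow the designer to choose the $f_v$ and to choose a nonlinear $C$.

Lemma~\ref{lem:product} is modeled on the field size bound of \cite{GGY} for local reconstruction codes. That proof uses a second moment to show that a random hyperplane meets each of several large sets of points. Inequality \eqref{eq:rank} takes the place of the second moment, and the inequality between projections takes the place of the count of sets that the hyperplane misses.

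\subsection{Rainbow Cycles}

Janzer \cite{Janzer} bounds the number of closed walks that contain a conflict in terms of the number of slightly shorter closed walks. Lemmas~\ref{lem:scale} and \ref{lem:cross} follow his scheme. His walks lie in a graph with few vertices, and their starting point can be moved freely. Here the state of a walk is a whole word of $Q^\cE$, and membership in $C$ cannot be tracked by any small part of it. Lemma~\ref{lem:rotate} shows that the starting point can still be moved as far as the first crossing, and this turns out to be enough.

\section{Conclusion}\label{sec:conc}

We proved that perfectly secure, zero-error multicast at rate $n-\mu$ can require an alphabet superpolynomial in the size of the network. This holds for all codes in which only the source uses randomness, and it already happens with two receivers and one secret symbol. Neither a joint design of the source code and the network code nor nonlinearity can bring the bounds of \cite{CY,ESS} down to a polynomial.

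The main open question is whether arbitrary codes need a number of bits linear in $\mu$. Our count of crossings works only for routes much shorter than $\sqrt m$. For rainbow cycles, Alon \emph{et al.} \cite{ABSZZ} overcame the corresponding barrier by passing to an expanding subgraph, but their argument relies on a small state space. It is also open whether Theorem~\ref{th:main} remains true when intermediate nodes may generate keys, or when the rate is allowed to fall slightly below $n-\mu$.

\begin{thebibliography}{99}

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

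\bibitem{CY} N.~Cai and R.~W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2002.

\bibitem{ESS} S.~El~Rouayheb, E.~Soljanin, and A.~Sprintson, ``Secure network coding for wiretap networks of type II,'' arXiv:0907.3493, 2009.

\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Labs Tech. J.}, vol.~63, no.~10, 1984.

\bibitem{LSB} M.~Langberg, A.~Sprintson, and J.~Bruck, ``The encoding complexity of network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{GY} X.~Guang and R.~W. Yeung, ``Alphabet size reduction for secure network coding: A graph theoretic approach,'' arXiv:1611.09104, 2016.

\bibitem{SK} D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{FMSS} J.~Feldman, T.~Malkin, R.~A. Servedio, and C.~Stein, ``On the capacity of secure network coding,'' in \emph{Proc. 42nd Allerton Conf.}, 2004.

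\bibitem{Janzer} O.~Janzer, ``Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles,'' arXiv:2006.01062, 2020.

\bibitem{GGY} S.~Gopi, V.~Guruswami, and S.~Yekhanin, ``Maximally recoverable LRCs: A field size lower bound and constructions for few heavy parities,'' arXiv:1710.10322, 2017.

\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang, and S.~Yekhanin, ``Maximally recoverable codes for grid-like topologies,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2017.

\bibitem{KLR} D.~Kane, S.~Lovett, and S.~Rao, ``The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes,'' in \emph{Proc. IEEE Symp.\ Found. Comput. Sci.}, 2017.

\bibitem{ABSZZ} N.~Alon, M.~Buci\'c, L.~Sauermann, D.~Zakharov, and O.~Zamir, ``Essentially tight bounds for rainbow cycles in proper edge-colourings,'' arXiv:2309.04460, 2023.

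\end{thebibliography}

\end{document}
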